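\documentclass[11pt,draftclsnofoot,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\usepackage[shortlabels]{enumitem}
\newtheorem{defn}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\DeclareMathOperator{\area}{area}
\DeclareMathOperator{\Bin}{Bin}

\begin{document}

\title{Private Information Retrieval with Independent Random Uncoded Placement: The Asymptotic Tradeoff between Download and Sub-Messages}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study private information retrieval (PIR) from $N$ uncoded databases (DBs), each holding on average a fixed fraction $\mu\in(0,1)$ of $K$ messages. Every message is cut into at most $F$ sub-messages and placed at random, independently of the other messages, by an arbitrary rule that is symmetric in the DBs. For large libraries, and as $N$ and $F$ grow, we determine to first order the least overhead, which is the number of extra bits downloaded per desired bit. It is $1/b$, where $b$ is the largest integer not exceeding $t=\lfloor\mu N\rfloor$ with $\binom Nb\le F\binom tb$. For subexponential $F$ this is asymptotic to $\ln(1/\mu)/\ln F$. Coordinated placement has overhead about $1/t$ with at most $N$ sub-messages, whereas independent placement needs $\binom Nt^{1-o(1)}$ sub-messages to match it. The converse holds for all zero-error schemes, linear or not, and for all message sizes when $K\ge N2^N$. For linear schemes on $L$-bit messages it holds once $K\gg L^2+L\ln N$. The main tool is an extension of a classical inequality for increasing events to submodular rank functions.
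\end{abstract}

\section{Introduction}
In private information retrieval (PIR) \cite{chor}, a user downloads one of $K$ messages from $N$ non-colluding databases (DBs) without revealing to any DB which one it wants. If a message has $L$ bits and the user downloads $D$ bits, the rate is $L/D$. We work with the \emph{overhead} $\Delta=D/L-1$. When every DB holds the whole library, the least overhead is $\frac1N+\cdots+\frac1{N^{K-1}}$ \cite{sun}, and messages of $N-1$ bits suffice to attain it \cite{tian}.

In storage constrained PIR (SC-PIR), each DB holds only a fraction $\mu$ of the bits. For integer $t=\mu N$, the least overhead is $\frac1t+\cdots+\frac1{t^{K-1}}$ \cite{tandon,attia}. For DBs of unequal sizes it depends only on their total size \cite{banawan}. The first optimal schemes followed coded caching and cut each message into $\binom Nt$ sub-messages. Woolsey, Chen and Ji \cite{woolsey} showed that $N$ sub-messages are enough. Zhu \emph{et al.} \cite{zhu} reduced this number further and proved lower bounds for linear schemes that meet capacity exactly. All of these designs place every message in the same way.

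When files are written separately, it is natural to scatter each one at random. Wei \emph{et al.} \cite{wei} analyzed the decentralized placement of \cite{man}, in which each DB keeps a random fraction $\mu$ of the bits and a data center keeps all of them. As $L\to\infty$, their overhead is close to $1/(\mu N)$ for large $N$, but their scheme treats $2^N$ parts of each message separately. The discussion in \cite{woolsey} asks what random placement strategies can do with a finite number of sub-messages. The converse of \cite{attia,wei} cannot answer this, since it depends only on how many DBs hold each bit.

Two other lines of work are close to the question. PIR with graph-based replication \cite{raviv,jia} allows different messages to be held by different DBs, but keeps each message in one piece. If all sets of $t$ DBs occur, Jia and Jafar \cite{jia} show that the capacity tends to $(t-1)/N$ for large libraries. In coded caching, Shanmugam \emph{et al.} \cite{shanmugam} showed that random placement needs roughly $(1/\mu)^{g}$ packets for a gain of order $g$. Their bound applies to clique cover delivery, and it suggests the shape of the answer for PIR.

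In this paper, we answer the question for placements that are independent across messages and symmetric in the DBs. We fix $\mu\in(0,1)$, let $N$ and the number $F$ of sub-messages grow, and require zero error. The sizes of the sub-messages, their numbers of copies and the dependence among their locations may all be chosen freely. For large libraries, the optimal overhead is asymptotic to $1/b$, where
\begin{equation}\label{eq:b}
t=\lfloor\mu N\rfloor,\qquad b=\max\Big\{j\le t:\ \tbinom Nj\le F\tbinom tj\Big\}.
\end{equation}
Thus polynomially many sub-messages give an overhead of order at least $1/\ln N$, in place of order $1/N$. The exponential number of sub-messages that \cite{woolsey} removed from coordinated placement is unavoidable under independent placement.

\paragraph*{Contributions}
\begin{enumerate}
\item We give binary linear schemes with overhead $(1+o(1))/b$. One works for every $K$. Another uses one-bit sub-messages and works when $\ln\ln K=o(\ln F)$.
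\item We prove a matching converse for every symmetric independent placement. It covers all schemes if $K\ge N2^N$, and all linear schemes if $K\gg L^2+L\ln N$.
\item To do so, we translate SC-PIR into a problem about submodular rank functions and prove a scaling inequality for them. This also yields a non-asymptotic converse for fixed placements in which no set of DBs is used too often.
\item We find the first-order overhead of linear schemes under heterogeneous decentralized placement, when $L$ is subexponential, $K$ is a large enough polynomial in $L$, and a constant fraction of the DBs have the largest size. It depends only on that largest size.
\end{enumerate}

Section \ref{sec:problem} formulates the problem and states the main results. Section \ref{sec:arch} gives a delivery architecture, which Section \ref{sec:schemes} applies to random placements. Section \ref{sec:translate} translates SC-PIR to a rank problem, Section \ref{sec:scaling} proves the scaling inequality, and Section \ref{sec:converse} completes the converse. Sections \ref{sec:disc} and \ref{sec:concl} contain the discussion and conclusion.

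\paragraph*{Notation Convention}
We write $[n]=\{1,\ldots,n\}$. A \emph{family} is a collection $\cS$ of subsets of $[N]$, and $\cS(s)$ consists of its members of size at most $s$. For $S\subseteq[N]$, let $\nu_p(S)=p^{|S|}(1-p)^{N-|S|}$, and let $T_p$ be a random set with law $\nu_p$. Entropies $H(\cdot)$ are in bits. We write $x\sim y$ for $x/y\to1$ and $x\gg y$ for $x/y\to\infty$. ``With high probability'' (w.h.p.) means with probability tending to one.

\section{Problem Formulation}\label{sec:problem}
\subsection{Retrieval}
The messages $W_1,\ldots,W_K$ are independent and uniform on $\{0,1\}^L$. We index their bits by $e\in[K]\times[L]$, and write $W_{\cE}$ for the bits with indices in $\cE$. A \emph{placement} gives, for each $e$, the set $S_e\subseteq[N]$ of DBs that store that bit. It is known to all parties.

To obtain $W_k$, the user draws queries $Q^{[k]}=(Q_1^{[k]},\ldots,Q_N^{[k]})$ independently of the messages. DB$_n$ returns an answer $A_n^{[k]}$, which is a fixed function of its query and its stored bits. A \emph{scheme} must satisfy
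\begin{equation}
H\big(W_k\mid A_1^{[k]},\ldots,A_N^{[k]},Q^{[k]}\big)=0
\end{equation}
for every $k$. For privacy, the law of each $Q_n^{[k]}$ must not depend on $k$. The download and the overhead are
\begin{equation}
D=\sum_{n=1}^N H\big(A_n^{[k]}\mid Q_n^{[k]}\big),\qquad \Delta=\frac DL-1 .
\end{equation}
They do not depend on $k$. This $D$ is at most $\sum_nH(A_n^{[k]})$, so our converses also apply to the measure used in \cite{woolsey}. In our constructions we count every transmitted bit. A scheme is \emph{linear} if, for each query, the answer is an $\mathbb F_2$-linear function of the stored bits.

\subsection{Random Placement}
A \emph{layout} is a partition of the $L$ positions of a message into at most $F$ sub-messages, together with the set of DBs that stores each sub-message.

\begin{defn}
An \emph{$(F,\mu)$-strategy} is a probability law on layouts that is invariant under permutations of the DBs and stores at most $\mu NL$ bits in expectation. The placement is obtained by drawing the layouts of the $K$ messages independently from this law.
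\end{defn}

Each DB then holds at most $\mu KL$ bits in expectation. If $K\gg\ln N$, Hoeffding's inequality shows that w.h.p. each holds at most $(\mu+o(1))KL$ bits. The retrieval scheme may be designed after the whole placement has been seen. Examples of strategies include decentralized placement, storing each sub-message at $t$ random DBs, and applying a uniformly random relabeling of the DBs to any fixed layout with total storage at most $\mu NL$.

\subsection{Main Results}
In all asymptotic statements, $\mu\in(0,1)$ is fixed, $N\to\infty$, $F\to\infty$ and $F\le2^N$. The last condition loses nothing, because sub-messages stored at the same set can be merged. The strategy, $K$ and $L$ may depend on $N$. The integers $t$ and $b$ are given by (\ref{eq:b}).

\begin{theorem}\label{th:ach}
A linear scheme with $\Delta\le(1+o(1))/b$ exists in each of the following settings.
\begin{enumerate}[(a)]
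\item For a suitable $L$ and a suitable $(F,\mu)$-strategy, it exists for every $K$ and every outcome of the placement.
\item If $L=F$, every bit is stored at an independent uniformly random set of $t$ DBs, and $\ln\ln K=o(\ln F)$, it exists w.h.p.
\end{enumerate}
\end{theorem}

\begin{theorem}\label{th:conv}
For any $L$ and any $(F,\mu)$-strategy, the following hold w.h.p.
\begin{enumerate}[(a)]
\item If $K\ge N2^N$, every scheme has $\Delta\ge(1-o(1))/b$.
\item If $K\gg L^2+L\ln N$, every linear scheme has $\Delta\ge(1-o(1))/b$.
\end{enumerate}
Both statements remain true if a data center, that is, one more DB storing all messages, is added.
\end{theorem}

The evaluation of $b$ in Appendix \ref{app:exp} gives the following consequences.

\begin{corollary}\label{co:main}
Let $K\ge N2^N$, and optimize over $L$, the strategy and the scheme. If $\ln F=o(N)$, the least overhead attainable w.h.p. is
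\begin{equation}
(1+o(1))\,\frac{\ln(1/\mu)}{\ln F}.
\end{equation}
In general, the overhead $(1+o(1))/t$ of coordinated placement is attainable if and only if $\ln F\ge(1-o(1))\ln\binom Nt$.
\end{corollary}

\section{Delivery Architecture and Achievable Rate}\label{sec:arch}
The architecture of \cite{woolsey} runs a full storage PIR scheme on each storage set. Here different messages use different storage sets, so we run it on smaller sets of DBs, called \emph{blocks}, that all messages can share. Deliberately using fewer copies than are available also appears in \cite{shanmugam}.

\begin{lemma}\label{lm:block}
Let $B_1,\ldots,B_M\subseteq[N]$ be blocks of size $m\ge2$, with repetitions allowed. Suppose that every bit $e$ is assigned to a block contained in $S_e$, and that each block receives at most $m-1$ bits of each message. Then there is a linear scheme that downloads $Mm$ bits.
\end{lemma}

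\begin{IEEEproof}
We use the scheme of \cite{shah} on each block. Arrange the bits assigned to the block in a $K\times(m-1)$ array with one row per message, filling unused entries with zeros. All $m$ DBs of the block know this array. The user draws a uniform binary array $V$ of the same shape. To obtain row $k$, it sends $V$ to one DB, and sends $V$ with entry $(k,i)$ flipped to the $i$-th of the other $m-1$ DBs. Each DB returns the inner product of its query with the stored array. The differences of the answers give row $k$. Each query is uniform, and $V$ is drawn independently for each block, so the scheme is private.
\end{IEEEproof}

\section{Random Placement Schemes}\label{sec:schemes}
\subsection{An Example}
Let $N=8$ and $t=4$. Label the DBs by $\mathbb F_2^3$, and store one sub-message of $8$ bits at each of the $F=14$ affine planes, so that $L=112$. Each message uses its own random labeling.

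Take all $56$ triples of DBs as blocks. Under any labeling, each triple lies in exactly one plane and each plane contains four triples. Hence every message can give two bits to every block. Lemma \ref{lm:block} gives a download of $168$ bits and a rate of $\frac23$ for every $K$. For large libraries, unsplit messages have capacity $\frac38$ \cite{jia}, and coordinated placement has capacity $\frac34$.

\subsection{General Scheme for Any Number of Messages}
Let $\eta_j=\binom tj/\binom Nj$. This is the probability that a uniform $t$-set contains a given $j$-set, and also that a uniform $j$-set lies in a given $t$-set. The ratio $\eta_{j+1}/\eta_j=(t-j)/(N-j)$ is at most $\mu$. For $j\le t/2$ and large $N$, it is at least $\mu/3$. Since $F\le2^N$, it follows that
\begin{equation}\label{eq:btheta}
b=\Theta(\ln F).
\end{equation}
Also $F\eta_b\ge1$. Therefore, for any $\lambda>1$ with $\ln\lambda=o(\ln F)$, the block size
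\begin{equation}\label{eq:m}
m=b-\left\lceil\frac{\ln\lambda}{\ln(1/\mu)}\right\rceil
\quad\text{satisfies}\quad m\sim b\quad\text{and}\quad F\eta_m\ge\lambda .
\end{equation}

\begin{IEEEproof}[Proof of Theorem \ref{th:ach}(a)]
\textit{Placement}: Take $\lambda=2\ln b$. Among $F$ independent uniform $t$-sets, none contains a given $m$-set with probability $(1-\eta_m)^F\le b^{-2}$. So we can fix $F$ sets of size $t$ that cover at least a fraction $1-b^{-2}$ of the $m$-sets. Attach each covered $m$-set to one of these $t$-sets containing it. At each $t$-set, store a sub-message with $m-1$ bits for each attached $m$-set. Thus $L\ge(1-b^{-2})(m-1)\binom Nm$. The strategy applies a uniform permutation of the DBs to this layout.

\textit{Delivery}: Take all $m$-sets as blocks. This collection is invariant under permutations, so Lemma \ref{lm:block} applies to every outcome. It gives
\[
\frac DL\le\frac m{(m-1)(1-b^{-2})}=1+\frac{1+o(1)}b .
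\]
\end{IEEEproof}

\subsection{A Scheme with One-Bit Sub-Messages}
\begin{IEEEproof}[Proof of Theorem \ref{th:ach}(b)]
Take $\lambda=b^6\ln(KF)$, which is allowed in (\ref{eq:m}) by the assumption on $K$. Put $\delta=b^{-2}$, and choose
\[
M=\left\lceil\frac{1+\delta}{1-\delta}\cdot\frac F{m-1}\right\rceil
\]
independent uniform blocks of size $m$. For large $N$, we have $F/b\le M\le F$. Join a bit $e$ to every block contained in $S_e$.

The number of blocks joined to a bit is $\Bin(M,\eta_m)$. The number of bits of a given message joined to a block is $\Bin(F,\eta_m)$. By Chernoff's bounds, the first is below $(1-\delta)M\eta_m$ with probability at most $(KF)^{-b/2}$, and the second exceeds $(1+\delta)F\eta_m$ with probability at most $(KF)^{-b/2}$. There are at most $2KF$ such events, so w.h.p. none occurs.

Let each bit divide a unit weight equally among its blocks. A block then receives weight at most $\frac{(1+\delta)F}{(1-\delta)M}\le m-1$ from each message. By the integrality of network flows, there is an assignment as in Lemma \ref{lm:block}. Hence
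\[
\frac DL\le\frac{Mm}F\le\frac{1+\delta}{1-\delta}\cdot\frac m{m-1}+\frac mF=1+\frac{1+o(1)}b .
\]
\end{IEEEproof}

\section{Translating SC-PIR to a Rank Problem}\label{sec:translate}
A general scheme need not be organized into blocks. We describe it instead by one function on families of storage sets.

\begin{defn}
A \emph{rank function} is a real function $r$ on families that vanishes on the empty family, is nondecreasing and submodular, and is \emph{hereditary}: $r(\cS\cup\{S'\})=r(\cS)$ whenever $S'\subseteq S\in\cS$. Its \emph{area} is
\begin{equation}
\area(r)=\int_0^1\E\,r(\{T_p\})\,\frac{dp}p .
\end{equation}
\end{defn}

The area arises from a random ordering of the DBs, as in the area theorem for erasure channels \cite{akt}. Let $U_1,\ldots,U_N$ be independent and uniform on $[0,1]$, and order the DBs by decreasing $U_n$. The set consisting of DB$_n$ and all later DBs is $T^{(n)}=\{i:U_i\le U_n\}$. Given $U_n=p$, it has the law of $T_p$ conditioned to contain $n$. Hence, if $y_n(T)\ge0$ and $y_n(T)=0$ whenever $n\notin T$, then
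\begin{equation}\label{eq:order}
\E\sum_ny_n(T^{(n)})=\int_0^1\E\sum_ny_n(T_p)\,\frac{dp}p .
\end{equation}

Let $\cE_k$ be the set of indices of the bits of $W_k$, and put $\cS_k=\{S_e:e\in\cE_k\}$. Let $L_k(s)$ count the bits of $W_k$ with $|S_e|\le s$, and let $\bar L(s)=\frac1K\sum_kL_k(s)$.

\subsection{Arbitrary Schemes}
\begin{lemma}\label{lm:general}
For every placement and every scheme, there is a rank function $r$ with
\begin{equation}
D-L\ge\Big(1-\frac1K\Big)\area(r)
\quad\text{and}\quad r(\cS_k(s))\ge L_k(s)\ \text{ for all }k,s .
\end{equation}
\end{lemma}

\begin{IEEEproof}
For a set $\cE$ of bit indices, define
\[
f_n(\cE)=H\big(A_n^{[k]}\mid Q_n^{[k]},W_{\cE^c}\big).
\]
By privacy, $f_n$ does not depend on $k$. Conditioning on all of $Q^{[k]}$ gives the same value, since the queries are independent of the messages. We have $f_n(\emptyset)=0$. For $e\notin\cE$, independence of the bits gives
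\[
f_n(\cE\cup\{e\})-f_n(\cE)=I\big(W_{\{e\}};A_n^{[k]},W_{(\cE\cup\{e\})^c}\mid Q_n^{[k]}\big).
\]
This is nonnegative and does not increase as $\cE$ grows. So $f_n$ is nondecreasing and submodular. With $\cE(T)=\{e:S_e\subseteq T\}$, it follows that
\[
r(\cS)=\sum_nf_n\Big(\bigcup_{S\in\cS}\cE(S)\Big)
\]
is a rank function.

Write $A^{[k]}$ for the list of answers. If $\cE\subseteq\cE_k$, then $W_{\cE}$ is a function of $(A^{[k]},Q^{[k]})$. Therefore
\begin{equation}\label{eq:indep}
|\cE|\le H\big(A^{[k]}\mid Q^{[k]},W_{\cE^c}\big)\le\sum_nf_n(\cE).
\end{equation}
This proves $r(\cS_k(s))\ge L_k(s)$.

Next, $D\ge H(A^{[k]}\mid Q^{[k]})=L+H(A^{[k]}\mid Q^{[k]},W_k)$. Apply the chain rule in the order defined above. As in \cite{attia}, replace the earlier answers in each condition by all bits that the earlier DBs store. For DB$_n$, these are the bits outside $\cE(T^{(n)})$. This gives
\begin{equation}\label{eq:chain}
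D-L\ge\sum_nf_n\big(\cE(T^{(n)})\setminus\cE_k\big).
\end{equation}
Since the sets $\cE_k$ are disjoint, submodularity gives $\sum_k[f_n(\cE)-f_n(\cE\setminus\cE_k)]\le f_n(\cE)$ for every $\cE$. Averaging (\ref{eq:chain}) over $k$ yields $D-L\ge(1-\frac1K)\sum_nf_n(\cE(T^{(n)}))$. If $n\notin T$, then DB$_n$ stores no bit of $\cE(T)$, so $f_n(\cE(T))=0$. Now (\ref{eq:order}) completes the proof.
\end{IEEEproof}

\subsection{Linear Schemes}
Linear schemes have few enough descriptions that they cannot be tailored to a moderately large random library. Their rank functions must therefore also be large on a layout they have not seen.

\begin{lemma}\label{lm:linear}
Let the placement come from a strategy, and let $K\gg L^2+L\ln N$. Let $\cS$ be the family of storage sets of a fresh layout drawn from the strategy. Then w.h.p. every linear scheme has a rank function $r$ with
\begin{equation}
D-L\ge\area(r)\quad\text{and}\quad
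\E_{\cS}\,r(\cS(s))\ge\bar L(s)-2(D-L)-o(L)\ \text{ for all }s .
\end{equation}
The term $o(L)$ depends on neither the scheme nor $s$.
\end{lemma}

\begin{IEEEproof}
Delete linearly dependent bits from each answer. Fix a value of $Q^{[1]}$, let $d_n$ be the length of the answer of DB$_n$, and put $d=\sum_nd_n$. Then $D=\E d$. Let $v_e\in\bigoplus_n\mathbb F_2^{d_n}$ be the coefficient vector of bit $e$ in the answers. Its $n$-th component is zero unless $n\in S_e$. Let $I$ be the span of the $v_e$ with $e\notin\cE_1$. Decodability makes the $L$ vectors $v_e$ with $e\in\cE_1$ independent modulo $I$, so $d\ge L+\dim I$.

Let $I(S)$ consist of the vectors of $I$ whose components outside $S$ vanish, and let $V_n(S)$ be the projection of $I(S)$ to the $n$-th component. Then
\[
r_I(\cX)=\sum_n\dim\sum_{S\in\cX}V_n(S)
\]
is a rank function with values in $[0,d]$. The kernel of the projection is $I(S\setminus\{n\})$. Hence $\dim I=\sum_n\dim V_n(T^{(n)})$ for every order, and (\ref{eq:order}) gives $\area(r_I)=\dim I$. Average over $Q^{[1]}$ to define
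\[
r=\E\big[\mathbf 1\{d\le2L\}\,r_I\big].
\]
This is a rank function, and $\area(r)\le\E\dim I\le D-L$.

For a linear scheme, $f_n(\cE)$ is the expected dimension of the span of the $n$-th components of the $v_e$ with $e\in\cE$. If $e\notin\cE_1$, that component lies in $V_n(S_e)$. So (\ref{eq:indep}) gives $\E\,r_I(\cS_k(s))\ge L_k(s)$ for $k\ne1$. Moreover $d\ge L$ always, and $d<2(d-L)$ when $d>2L$. Thus $\E[d\,\mathbf 1\{d>2L\}]\le2(D-L)$, and
\begin{equation}\label{eq:sample}
r(\cS_k(s))\ge L_k(s)-2(D-L)\qquad(k\ne1).
\end{equation}

There are at most $(N+1)^{2L}$ lists $(d_n)$ with $d\le2L$, at most $2^{4L^2}$ subspaces $I$ for each list, and $N+1$ relevant values of $s$. For each fixed choice, the variables $r_I(\cS_k(s))$, $k\in[K]$, are independent and identically distributed in $[0,2L]$. By Hoeffding's inequality, their average exceeds $\E_{\cS}\,r_I(\cS(s))+\delta L$ with probability at most $e^{-K\delta^2/2}$. Choose $\delta\to0$ with $K\delta^2\gg L^2+L\ln N$. Then w.h.p. this happens for none of the choices. On that event, every linear scheme satisfies
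\[
\E_{\cS}\,r(\cS(s))\ge\frac1K\sum_kr(\cS_k(s))-\delta L .
\]
By (\ref{eq:sample}), the right side is at least $\bar L(s)-2(D-L)-L/K-\delta L$.
\end{IEEEproof}

\section{A Scaling Inequality for Rank Functions}\label{sec:scaling}
We must now show that a rank function has large area if it is large on a small random family.

\subsection{An Example}
Fix a block $B$ of size $m$. Let $r(\cS)=1$ if some member of $\cS$ contains $B$, and $r(\cS)=0$ otherwise. Then $\E\,r(\{T_p\})=p^m$ and $\area(r)=1/m$. About $\rho^{-m}$ independent samples from $\nu_\rho$ are needed before one of them contains $B$.

Among increasing events this example is extremal: $\nu_{\rho^\alpha}(\mathcal U)\ge\nu_\rho(\mathcal U)^\alpha$ for every increasing event $\mathcal U$ and $0<\alpha<1$ \cite[Theorem 2.38]{grimmett}. However, a submodular rank function need not be a nonnegative combination of indicators. We obtain a substitute by following the rank of a Poisson sample over all sample sizes at once.

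\subsection{Poisson Samples}
Given weights $\Lambda(S)\ge0$, let $\cP_\Lambda$ be the random family that contains each $S\subseteq[N]$ independently with probability $1-e^{-\Lambda(S)}$. The union of independent samples with weights $\Lambda$ and $\Lambda'$ is a sample with weights $\Lambda+\Lambda'$. For a rank function $r$, put
\[
G(\Lambda)=\E\,r(\cP_\Lambda),
\]
which is nondecreasing in $\Lambda$.

\begin{lemma}[Scaling inequality]\label{lm:scale}
Let $0<\rho_1,\ldots,\rho_J<p<1$. For real $u$, put
\begin{equation}\label{eq:Lambda}
\Lambda_u=\frac1J\sum_{j=1}^J\rho_j^{-u}\nu_{\rho_j},\qquad
\kappa=\int_{-\infty}^\infty\Big(1-\exp\Big(-\frac1J\sum_{j=1}^J\rho_j^{-u}\Big)\Big)p^u\,du .
\end{equation}
Then every rank function satisfies
\begin{equation}\label{eq:scale}
\int_{-\infty}^\infty G(\Lambda_u)\,p^u\,du\le\kappa\,\E\,r(\{T_p\}).
\end{equation}
\end{lemma}

\begin{IEEEproof}
The constant $\kappa$ is finite because $\max_j\rho_j<p<1$. The factor multiplying $p^u$ in its definition is the probability that $\cP_{\Lambda_u}$ is a nonempty family. Since $r$ is bounded, all integrals below are finite.

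We use induction on $N$. If $N=0$, the only set is $\emptyset$, and both sides equal $\kappa\,r(\{\emptyset\})$.

Let $N\ge1$. For a family $\cX$ on $[N-1]$, write $\cX^+=\{S\cup\{N\}:S\in\cX\}$. Then $r_0(\cX)=r(\cX)$ and $r_1(\cX)=r(\cX^+)$ are rank functions on $[N-1]$. Let $\Lambda'_u$ be the weights (\ref{eq:Lambda}) on $[N-1]$, and put $G_i(u)=\E\,r_i(\cP_{\Lambda'_u})$. For $S\subseteq[N-1]$,
\[
\Lambda_u(S\cup\{N\})=\Lambda'_{u-1}(S),\qquad
\Lambda_u(S)=\Lambda'_u(S)-\Lambda'_{u-1}(S).
\]
So $\cP_{\Lambda_u}$ has the law of $\cX^+\cup\cY$, where $\cX$ and $\cY$ are independent samples on $[N-1]$ with weights $\Lambda'_{u-1}$ and $\Lambda'_u-\Lambda'_{u-1}$. Their union $\cX\cup\cY$ is a sample with weights $\Lambda'_u$. By heredity and then submodularity,
\begin{align*}
r(\cX^+\cup\cY)-r(\cX^+)&=r(\cX^+\cup\cX\cup\cY)-r(\cX^+\cup\cX)\\
&\le r(\cX\cup\cY)-r(\cX).
\end{align*}
Taking expectations gives
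\[
G(\Lambda_u)\le G_1(u-1)+G_0(u)-G_0(u-1).
\]
Integrate against $p^u$. The shift by one contributes a factor $p$, so
\[
\int G(\Lambda_u)p^u\,du\le p\int G_1(u)p^u\,du+(1-p)\int G_0(u)p^u\,du .
\]
Let $T'_p=T_p\cap[N-1]$. By induction, the right side is at most
\[
\kappa\big[p\,\E\,r_1(\{T'_p\})+(1-p)\,\E\,r_0(\{T'_p\})\big]=\kappa\,\E\,r(\{T_p\}).
\]
\end{IEEEproof}

The storage sets in one layout may be dependent. The following known comparison, due to Calinescu \emph{et al.} \cite{ccpv}, handles this. We include its short proof.

\begin{lemma}\label{lm:corr}
If a random family $\cS$ has $\Pr[S\in\cS]\le\Lambda(S)$ for all $S$, then $G(x\Lambda)\ge(1-e^{-x})\,\E\,r(\cS)$ for all $x\ge0$.
\end{lemma}

\begin{IEEEproof}
Let $\cP=\cP_{x\Lambda}$ be independent of $\cS$. Differentiation, submodularity and monotonicity give
\begin{align*}
\frac d{dx}G(x\Lambda)&=\sum_S\Lambda(S)\,\E\big[r(\cP\cup\{S\})-r(\cP)\big]\\
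&\ge\E\big[r(\cP\cup\cS)-r(\cP)\big]\ge\E\,r(\cS)-G(x\Lambda).
\end{align*}
Multiply by $e^x$ and integrate, using $G(0)=0$.
\end{IEEEproof}

\subsection{A Non-Asymptotic Converse}
The case $J=1$ already gives a bound for fixed placements.

\begin{theorem}\label{th:fixed}
Let $0<\rho<1<\Phi$. Suppose that, for every $S\subseteq[N]$, at most a fraction $\Phi\,\nu_\rho(S)$ of the messages have a bit stored exactly at $S$. Then, for any $L$, every scheme has
\begin{equation}
\Delta\ge\Big(1-\frac1K\Big)\Big(1-\frac1\Phi\Big)\frac{\ln(1/\rho)}{\ln\Phi}.
\end{equation}
\end{theorem}

\begin{IEEEproof}
Write $\Phi=\rho^{-c}$, and take $r$ from Lemma \ref{lm:general}. Apply Lemma \ref{lm:corr} to $\cS_k$ with $k$ uniform in $[K]$. This gives $G(\rho^{-u}\nu_\rho)\ge(1-\exp(-\rho^{-(u-c)}))L$. For $\rho<p<1$, the left side of (\ref{eq:scale}) is therefore at least $\kappa p^cL$, and so $\E\,r(\{T_p\})\ge p^cL$. Thus $\area(r)\ge L\int_\rho^1p^{c-1}dp=L(1-1/\Phi)/c$.
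\end{IEEEproof}

\section{The Converse for Arbitrary Strategies}\label{sec:converse}
A strategy may store some sub-messages at many DBs and others at few. The next lemma describes the cost of a bit stored at a fraction $\sigma$ of the DBs. Its convexity will show that unequal replication does not help. The proof is in Appendices \ref{app:exp} and \ref{app:convex}.

\begin{lemma}\label{lm:g}
Suppose that $(\ln F)/N$ converges. There is a convex nonincreasing function $g:(0,1]\to[0,\infty)$ with the following properties.
\begin{enumerate}[(i)]
\item $(\ln F)/b\to g(\mu)>0$.
\item If $0<\gamma<g(\sigma)$, there is a constant $\rho\in(0,1)$ such that
\[
\rho^{-(\ln F)/\gamma}\,\Pr[\Bin(N,\rho)\ge\sigma N]\gg F .
\]
\end{enumerate}
\end{lemma}

\begin{IEEEproof}[Proof of Theorem \ref{th:conv}]
Step 1 identifies events that hold w.h.p. and depend only on the placement. It suffices to prove $\liminf b\Delta\ge1$ for every sequence of placements in these events and every sequence of schemes of the stated kind. Passing to a subsequence, we may assume that $b\Delta\le1$ and that $(\ln F)/N$ converges. Then $D-L=o(L)$, and by Lemma \ref{lm:g}(i) our goal is
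\begin{equation}\label{eq:goal}
\liminf\,\Delta\ln F\ge g(\mu).
\end{equation}

\textit{Step 1: A random family of large rank.}
We find a rank function $r$, a random family $\cS$ and numbers $c_0,\ldots,c_N\ge0$ such that
\begin{gather}
D-L\ge(1-o(1))\area(r),\qquad \E\,r(\cS(s))\ge\bar L(s)-o(L)\ \text{ for all }s,\label{eq:s1}\\
\Pr[S\in\cS]\le c_{|S|}\Big/\binom N{|S|}\ \text{ for all }S,\qquad \sum_sc_s\le3F.\label{eq:s2}
\end{gather}
Let $a_s$ be the expected number of distinct storage sets of size $s$ in a layout. Then $\sum_sa_s\le F$. By symmetry, a layout uses a given $s$-set with probability $a_s/\binom Ns$.

In case (b), take $r$ and $\cS$ from Lemma \ref{lm:linear}, with $c_s=a_s$.

In case (a), take $r$ from Lemma \ref{lm:general}, and let $\cS=\cS_k$ with $k$ uniform in $[K]$. The number $X$ of messages using a given set is binomial, so $\E2^X\le e^{\E X}$ and $\Pr[X\ge2\E X+2N]\le4^{-N}$. Thus w.h.p. $X<2\E X+2N$ for all $2^N$ sets. Since $K\ge N2^N$, (\ref{eq:s2}) holds with $c_s=2a_s+2^{1-N}\binom Ns$.

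In both cases $K\to\infty$, so Chebyshev's inequality also gives, w.h.p.,
\begin{equation}\label{eq:load}
\frac1{KL}\sum_e|S_e|\le(\mu+o(1))N .
\end{equation}

\textit{Step 2: Comparison with Poisson samples.}
Fix a large integer $q$ and a small $\delta>0$. Put $\sigma_j=j/q$. Let $\ell_j$ be the fraction of all bits with $\sigma_{j-1}N<|S_e|\le\sigma_jN$, counting any bits with $|S_e|=0$ in $\ell_1$. The indices with $g(\sigma_j)>\delta$ form a nonempty initial segment $[J]$ of $[q]$. For $j\in[J]$, put
\[
b_j=\frac{\ln F}{g(\sigma_j)-\delta},
\]
so that $b_1\le\cdots\le b_J$. By Lemma \ref{lm:g}(ii), there are constants $\rho_j\in(0,1)$ with
\begin{equation}\label{eq:tilt}
\rho_j^{-b_j}\gg F/\pi_j,\qquad\text{where }\pi_j=\Pr[\Bin(N,\rho_j)\ge\sigma_jN].
\end{equation}

Enlarge each member of $\cS(\sigma_jN)$ as follows. Draw a size from $\Bin(N,\rho_j)$ conditioned to be at least $\sigma_jN$, and take a uniform superset of that size. Call the resulting family $\widetilde{\cS}_j$. By heredity and monotonicity, its rank is at least that of $\cS(\sigma_jN)$. The enlargement turns a uniform set of any size at most $\sigma_jN$ into a set whose law is $\nu_{\rho_j}$ conditioned on size at least $\sigma_jN$. Hence (\ref{eq:s2}) and a union bound give
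\begin{equation}\label{eq:pad}
\Pr[S\in\widetilde{\cS}_j]\le\frac{3F}{\pi_j}\,\nu_{\rho_j}(S).
\end{equation}

Define $\Lambda_u$ by (\ref{eq:Lambda}). For $u\ge b_j$, we have $\Lambda_u\ge\frac1J\rho_j^{-b_j}\nu_{\rho_j}$. So Lemma \ref{lm:corr}, together with (\ref{eq:s1}), (\ref{eq:tilt}) and (\ref{eq:pad}), gives
\[
G(\Lambda_u)\ge(\ell_1+\cdots+\ell_j-\epsilon_N)L\qquad(j\in[J],\ u\ge b_j)
\]
for some nonnegative $\epsilon_N\to0$. With $\ell'_j=\max\{\ell_j-\epsilon_N,0\}$, it follows that
\begin{equation}\label{eq:layers}
G(\Lambda_u)\ge L\sum_{j\le J}\ell'_j\,\mathbf 1\{u\ge b_j\}\qquad\text{for all }u .
\end{equation}

\textit{Step 3: The area.}
Write $\max_j\rho_j=e^{-a}$ and $p=e^{-z}$. For $0<z<a$,
\[
\kappa\le\int_{-\infty}^0e^{(a-z)u}du+\int_0^\infty e^{-zu}du=\frac a{z(a-z)} .
\]
Lemma \ref{lm:scale} and (\ref{eq:layers}) now give
\[
\E\,r(\{T_p\})\ge L\Big(1-\frac za\Big)\sum_{j\le J}\ell'_je^{-zb_j}.
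\]
This also holds for $z\ge a$, where the right side is not positive. Integrating over $z>0$,
\[
\area(r)\ge L\sum_{j\le J}\ell'_j\Big(\frac1{b_j}-\frac1{ab_j^2}\Big).
\]
Here $a$ is constant and $b_j\to\infty$. By (\ref{eq:s1}) and then Jensen's inequality,
\begin{align*}
\Delta\ln F&\ge\sum_{j\le J}\ell_j\big(g(\sigma_j)-\delta\big)-o(1)\\
&\ge\sum_{j\le q}\ell_jg(\sigma_j)-\delta-o(1)
\ \ge\ g\Big(\sum_{j\le q}\ell_j\sigma_j\Big)-\delta-o(1).
\end{align*}
By (\ref{eq:load}), $\sum_j\ell_j\sigma_j\le\mu+1/q+o(1)$. The function $g$ is nonincreasing and is continuous at $\mu$. Letting $N\to\infty$, and then $q\to\infty$ and $\delta\to0$, proves (\ref{eq:goal}).

Finally, suppose that there is a data center. Apply the same lemmas to the $N+1$ DBs, with the data center included in every storage set. Measure sizes and perform the enlargement on the original $N$ DBs only. The right side of (\ref{eq:pad}) then gains the constant factor $1/\rho_j$, which (\ref{eq:tilt}) absorbs. The rest is unchanged.
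\end{IEEEproof}

\section{Discussion}\label{sec:disc}
Under coordinated placement, the capacity of heterogeneous DBs depends only on their total storage \cite{banawan,woolsey}. For decentralized placement of short messages, our theorems give a different conclusion.

\begin{corollary}\label{co:het}
Let DB$_n$ store each bit independently with probability $\mu[n]\le\mu$, where $\mu[n]=\mu$ for at least a fixed positive fraction of the DBs. Suppose that $L\to\infty$, $\ln L=o(N)$, $K\le L^{O(1)}$ and $K\gg L^2+L\ln N$. Then w.h.p., with or without a data center, the least overhead of a linear scheme is
\[
(1+o(1))\,\frac{\ln(1/\mu)}{\ln L}.
\]
\end{corollary}

\begin{IEEEproof}
For the lower bound, give the smaller DBs additional random bits so that all storage probabilities equal $\mu$. Any scheme remains valid, and the enlarged placement comes from an $(L,\mu)$-strategy. Apply Theorem \ref{th:conv}(b), with $b\sim\ln L/\ln(1/\mu)$ by Appendix \ref{app:exp}.

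For the upper bound, use only the $N'=\Theta(N)$ largest DBs, and fix $0<\mu'<\mu$. Since $\ln(KL)=o(N)$, w.h.p. every bit is held by at least $\mu'N'$ of them. For each bit, keep a uniform subset of $\lfloor\mu'N'\rfloor$ of these copies. Outside an event of vanishing probability, this produces the placement of Theorem \ref{th:ach}(b) with parameters $N'$ and $\mu'$. Now let $\mu'$ increase to $\mu$.
\end{IEEEproof}

For instance, take equal DBs, a data center, $L=N^c$ and $K=N^{3c}$, where $c$ is a positive integer. The formula of \cite{wei}, derived for $L\to\infty$, gives an overhead asymptotic to $1/(\mu N)$. At this message size, the best linear scheme has overhead asymptotic to $\ln(1/\mu)/(c\ln N)$.

The loss is caused by independence across messages. Independence across DBs alone costs nothing to first order. To see this, cut every message into $N$ equal sub-messages. Let each DB independently choose $t$ of the $N$ positions uniformly, and store those positions of \emph{all} messages. By Hoeffding's inequality, w.h.p. each position is held by at least $m=\lceil t-N^{2/3}\rceil$ DBs. Lemma \ref{lm:block}, with $L=N(m-1)$, then gives overhead at most $1/(m-1)\sim1/t$. So the question in \cite{woolsey} has two answers. Few sub-messages suffice if each DB reuses its random choice for all messages. Exponentially many are necessary if each message of a large library is placed afresh by a symmetric rule.

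Several problems remain open. Our converse for nonlinear schemes needs exponentially many messages, and we do not know whether polynomially many suffice. We have not determined the second-order term of the overhead, or the tradeoff when $t$ stays bounded. It would also be useful to know whether coded storage, relabeled independently for each message, obeys a similar bound.

\section{Conclusion}\label{sec:concl}
We determined the first-order tradeoff between download and the number of sub-messages for large uncoded libraries whose messages are placed independently and symmetrically at a fixed storage fraction. The optimal overhead is asymptotic to $1/b$, with $b$ given by (\ref{eq:b}). Running a full storage scheme on blocks of about $b$ DBs attains it. A scaling inequality for rank functions shows that unequal replication, longer sub-messages and nonlinear answers cannot improve it to first order when $K\ge N2^N$.

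\appendices
\section{The Cost Function and the Evaluation of $b$}\label{app:exp}
Let $(\ln F)/N\to\varphi\in[0,\ln2]$. We define $g$ and prove parts (i) and (ii) of Lemma \ref{lm:g}.

\textit{The case $\varphi=0$.} Put $g(\sigma)=\ln(1/\sigma)$, which is convex and decreasing. By (\ref{eq:btheta}), $b=o(N)$. Hence $b<t$, and $\eta_{j+1}/\eta_j=\mu-o(1)$ uniformly for $j\le b$. Since $\eta_b^{-1}\le F<\eta_{b+1}^{-1}$, we get $b\sim\ln F/\ln(1/\mu)$, which is (i). For (ii), take $\rho=\sigma$. The probability tends to $\frac12$, and $\rho^{-(\ln F)/\gamma}=F^{g(\sigma)/\gamma}\gg F$.

\textit{The case $\varphi>0$.} Let $h$ be the binary entropy function in nats. For $0\le x\le\sigma<1$, put
\begin{equation}\label{eq:phi}
\phi(x,\sigma)=\int_0^x\ln\frac{1-y}{\sigma-y}\,dy
=h(\sigma)-(1-x)\,h\Big(\frac{\sigma-x}{1-x}\Big).
\end{equation}
As $x$ goes from $0$ to $\sigma$, this increases strictly from $0$ to $h(\sigma)$. If $h(\sigma)>\varphi$, let $\beta=\beta(\sigma)$ solve $\phi(\beta,\sigma)=\varphi$. Otherwise, and in particular for $\sigma=1$, let $\beta(\sigma)=\sigma$. Put
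\[
g(\sigma)=\varphi/\beta(\sigma).
\]
We have $\eta_j^{-1}=\binom Nt/\binom{N-j}{t-j}$. By Stirling's formula, $N^{-1}\ln\eta_j^{-1}\to\phi(x,\mu)$ when $j\le t$ and $j/N\to x$. Hence $b/N\to\beta(\mu)$, which is (i).

For (ii), note that $\varphi/\gamma>\beta(\sigma)$. The term at $\lceil\sigma N\rceil$ alone gives $\Pr[\Bin(N,\rho)\ge\sigma N]\ge e^{-N(\mathsf d+o(1))}$, where
\[
\mathsf d=-h(\sigma)+\sigma\ln\frac1\rho+(1-\sigma)\ln\frac1{1-\rho}.
\]
So it suffices to find $\rho$ with
\begin{equation}\label{eq:need}
\frac{\varphi+\mathsf d}{\ln(1/\rho)}<\frac\varphi\gamma .
\end{equation}
If $h(\sigma)\le\varphi$, the left side tends to $\sigma=\beta(\sigma)$ as $\rho\to0$, so a small $\rho$ works. Otherwise take $\rho=(\sigma-\beta)/(1-\beta)$. Then
\[
(1-\beta)h(\rho)=(\sigma-\beta)\ln\frac1\rho+(1-\sigma)\ln\frac1{1-\rho},
\]
and (\ref{eq:phi}) gives $\varphi+\mathsf d=\beta\ln(1/\rho)$. Again (\ref{eq:need}) holds.

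These computations also complete the proof of Corollary \ref{co:main}. Its first statement is the case $\varphi=0$. For the second, along any subsequence on which $(\ln F)/N\to\varphi$, we have $b/t\to1$ if and only if $\varphi\ge h(\mu)$, and $\ln\binom Nt\sim Nh(\mu)$.

\section{Convexity of the Cost Function}\label{app:convex}
Let $\varphi>0$. We show that $1/\beta$ is decreasing and convex on $(0,1]$. Where $h(\sigma)\le\varphi$, it equals $1/\sigma$.

On the open interval where $h(\sigma)>\varphi$, the function $\beta$ is smooth by the implicit function theorem. Put
\[
w=\sigma-\beta,\qquad X=\ln\frac{1-\beta}w>0,\qquad Y=\ln\frac\sigma w>0 .
\]
Differentiating $\phi(\beta,\sigma)=\varphi$ gives $\beta'=Y/X>0$. Differentiating again gives
\[
X\beta''=\frac1\sigma+\frac{(\beta')^2}{1-\beta}-\frac{(1-\beta')^2}w .
\]
Let $\psi(x)=(1-e^{-x})/x$. Substituting $\sigma=we^Y$, $1-\beta=we^X$ and $\beta=w(e^Y-1)$, we obtain
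\begin{equation}\label{eq:bb}
\beta\beta''=(e^Y-1)\frac Y{X^2}\big[2-X\psi(Y)-Y\psi(X)\big].
\end{equation}
The function $\psi(x)=\int_0^1e^{-xy}dy$ is convex, and $Y\psi'(Y)=e^{-Y}-\psi(Y)$. Bounding $\psi(X)$ below by the tangent at $Y$ gives
\[
X\psi(Y)+Y\psi(X)\ge2(1-e^{-Y})+(X-Y)e^{-Y}\ge2-(2+Y)e^{-Y}.
\]
Also $(2+Y)(1-e^{-Y})\le2Y$, because this is equivalent to $\tanh(Y/2)\le Y/2$. So (\ref{eq:bb}) yields $\beta\beta''\le2Y^2/X^2=2(\beta')^2$, which says that $(1/\beta)''\ge0$.

It remains to check the two ends of the interval. With $\rho=w/(1-\beta)$, (\ref{eq:phi}) reads $(1-\beta)h(\rho)=h(\sigma)-\varphi$. As $\sigma$ approaches either end, the right side tends to zero, while $\rho\le\sigma$ and $\beta\le\sigma$ stay bounded away from one. Hence $\rho\to0$ and $w\to0$. Then $X$ and $Y$ tend to infinity with bounded difference, so $\beta'\to1$. The pieces of $\beta$ therefore join with matching values and derivatives, and $1/\beta$ is decreasing and convex on all of $(0,1]$. This completes the proof of Lemma \ref{lm:g}.

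\end{document}
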